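# How far can the Friedkin–Johnsen model polarize a network?

Claude

*Autonomous unpublished manuscript*

**Abstract.** It is an old question whether people who only average each other's opinions can end up divided. In this work we estimate, for every strongly connected, weighted, directed network and every vector of initial opinions, the largest dispersion that the Friedkin–Johnsen model can generate over all choices of the nodes' susceptibilities. First, we express it through the size of the echo chambers that exist at a time scale and the audience that extreme opinions reach at the same scale. The formula is exact up to universal constants for the dispersion between two camps, and up to a logarithmic factor for the total dispersion. It gives a necessary and sufficient condition for a vanishing minority to be able to split a large population. Secondly, we characterize the families of networks on which dispersion can grow only by a bounded factor, and we find the order of this factor on vertex-transitive networks. Thirdly, we compute in polynomial time susceptibilities that maximize the dispersion within a factor $O(\log^5 n)$, and we rule out a constant factor under the Small-Set Expansion Hypothesis. Finally, we apply the results to tori, hypercubes and sparse expanders.

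## I. Introduction

Online platforms are often blamed for polarization on two counts: they enclose users in echo chambers, and they give a few extreme voices a large audience. Neither obviously suffices to divide a population whose members move towards the opinions they hear. Explaining division from such moves is Abelson's community cleavage problem [1], [2].

The Friedkin–Johnsen (FJ) model [3] is the standard averaging model in which disagreement persists. Its outcome depends on the network, on the initial opinions, and on how susceptible each node is. Susceptibilities are hard to observe, so we ask how much polarization the network and the initial opinions allow when the susceptibilities are arbitrary.

Our first contribution answers this question for all strongly connected networks, up to constants for the between-camp dispersion and up to a logarithm for the total dispersion (Theorem 1). What matters is whether a large echo chamber and a large audience exist at the same time scale. Their positions in the network are irrelevant. As a second contribution, we bound from both sides the factor by which a network can amplify dispersion (Theorem 2). Third, we give an approximation algorithm for the most polarizing susceptibilities, with a conditional hardness result (Theorem 3). Our upper bounds hold for every choice of susceptibilities, while our lower bounds construct a suitable one.

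### A. Background and motivation

Dandekar et al. [5] showed that repeated averaging on undirected graphs does not increase disagreement among neighbours. Our starting point is the work of Biondi, Boldrini, Passarella and Conti [4], who asked when the general FJ model polarizes. For metrics measuring the distance from neutrality, they found that it does so exactly when the equilibrium matrix is not doubly stochastic. These metrics also grow when everybody moves to the same extreme. For the dispersion, which measures actual division, they obtained only one-sided conditions.

The closest structural result is due to Acemoglu et al. [6]. With some stubborn nodes and all others naive, almost all nodes nearly agree if the mixing time multiplied by the stationary mass of the stubborn set tends to zero, provided that no stationary weight is much smaller than $1/n$. This condition is sufficient only. Como and Fagnani [7] exhibit a transition to polarization in a two-community example.

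On the algorithmic side, Abebe et al. [8] optimize the *sum* of opinions over the susceptibilities, which is tractable when all of them can be changed. Ristache et al. [9] prove that optimizing the dispersion is NP-hard when only a given number can be changed. Shirzadi and Zehmakan [10] study the effect of raising stubbornness on undirected graphs. The adversaries of [11], [12] change the initial opinions instead. To our knowledge, neither a two-sided estimate nor an approximation guarantee was known for the maximum dispersion over all susceptibilities.

Our proofs use two classical tools: the obstacle problem of optimal stopping, and the level-set argument behind Cheeger's inequality [15].

## II. Modelling framework

Throughout, $\mathcal V$ is a set of $n\ge2$ nodes and the influence matrix $W$ is row-stochastic and **irreducible**. We write $\bar x$ for the mean of a vector $x$, $x^\pm$ for its positive and negative parts, and $\mathbf 1_A$ for the indicator of a set $A$. The letters $c,C$ denote positive universal constants, which may change from line to line, and $\asymp$ denotes equality up to such constants.

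### A. The generalized Friedkin–Johnsen model

Node $i$ has a prejudice $s_i\in\mathbb R$ and a susceptibility $\lambda_i\in[0,1]$. It is *stubborn* if $\lambda_i=0$ and *naive* if $\lambda_i=1$. A *profile* is a matrix $\Lambda=\operatorname{diag}(\lambda_i)\ne I$. For every profile, $\Lambda W$ is stable, and the generalized model (gFJ) converges to the unique solution of
$$z=(I-\Lambda)s+\Lambda Wz. \tag{1}$$
We call such a $z$ an *outcome* of $s$. Its entries lie in $[\min s,\max s]$. Translating or rescaling $s$ does the same to $z$.

Let $\pi$ be the stationary distribution of $W$, and put
$$L=n\operatorname{diag}(\pi)(I-W),\qquad R_t=(I+tL)^{-1}\quad(t>0).$$
The rows and columns of $L$ sum to zero, so $R_t$ is doubly stochastic. It is the equilibrium matrix of the *balanced profile* $\lambda_i/(1-\lambda_i)=tn\pi_i$, which never increases dispersion and serves only as a probe of the network. We call $t$ the *scale*. As in Chatterjee [14], the *relaxation time* $\tau$ is the inverse of the second smallest singular value of $L$.

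**Lemma 1 (Outcomes).** *Every outcome satisfies $(Lz)_i(s_i-z_i)\ge0$ for all $i$. Every nonconstant vector satisfying these inequalities is an outcome.*

*Proof.* The $i$-th inequality says that $z_i$ lies between $s_i$ and $(Wz)_i$, which is (1) for some $\lambda_i\in[0,1]$. If $\Lambda=I$, then $z=Wz$ is constant. ∎

### B. Polarization metrics

**Definition 1.** The *dispersion* and the *between-camp dispersion* of $x$ are
$$P_1(x)=\sum_i(x_i-\bar x)^2,\qquad B(x)=\max_{\emptyset\ne A\subsetneq\mathcal V}\frac{n}{|A|(n-|A|)}\Big(\sum_{i\in A}(x_i-\bar x)\Big)^2 .$$
We write $P_1^*(s)$ and $B^*(s)$ for their suprema over the outcomes of $s$.

The index $P_1$ is the one used in [4], where it is shown to equal the global disagreement index divided by $n$. The index $B$ is the part of $P_1$ explained by the best division into two camps; see [13] for between-group measures of polarization. We have $B\le P_1$ and, for every set $A$,
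$$\Big|\sum_{i\in A}(x_i-\bar x)\Big|\le\sqrt{|A|\,B(x)}. \tag{2}$$
Since $\sqrt B$ is a permutation-invariant seminorm, Birkhoff's theorem gives $B(R_tx)\le B(x)$.

Almost every network admits some increase of $P_1$, so the informative question is how large the increase can be.

**Proposition 1.** *We have $P_1^*(s)=P_1(s)$ for all $s$ if and only if the off-diagonal entries within each row of $W$ are equal.*

*Proof.* If they are equal, Lemma 1 gives $(z_i-\bar z)(s_i-z_i)\ge0$. Summing and applying Cauchy–Schwarz gives $P_1(z)\le P_1(s)$, with equality for $\Lambda=0$. If $w_{ij}\ne w_{ik}$ for some $j,k\ne i$, take $s=\mathbf 1_{\{j\}}-\mathbf 1_{\{k\}}$, with $i$ naive and all other nodes stubborn. Then $z_i\ne0$ and $P_1(z)=P_1(s)+(1-1/n)z_i^2$. ∎

### C. Echo chambers and audiences

**Definition 2 (Echo chamber).** The *leakage* of a set $U$ is $\ell_t(U)=\sum_{i\in U,\,j\notin U}R_t(i,j)$. A set with $1\le|U|\le n/2$ is an *echo chamber*, or simply a *chamber*, at scale $t$ if $\ell_t(U)\le|U|/4$.

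Under the balanced profile, the members of a chamber take three quarters of their opinion from one another's prejudices, their own included. A chamber need not be connected. Leakage is subadditive, and $\ell_t(U)=\ell_t(\mathcal V\setminus U)$.

**Definition 3 (Audience).** The *audience* of a vector $f\ge0$ at scale $t$ is
$$\rho_t(f)=\min\Big\{\sum_iv_i:\ v\ge f,\ (I+tL)v\ge0\Big\}. \tag{3}$$
We write $\rho_t(T)=\rho_t(\mathbf 1_T)$, and we call $\rho_t(j)=\rho_t(\{j\})$ the *reach* of node $j$.

To interpret this, start a random walk with generator $-L$ from each node and stop it at an exponential time of mean $t$. Then $\rho_t(T)$ is the expected number of walks that visit $T$, and $\rho_t(j)=1/R_t(j,j)$ (Lemma 3).

## III. gFJ can polarize when a large audience and a large echo chamber coexist

### A. Polarization under $B$ and $P_1$

Prejudices within distance $a$ of the mean cannot move anybody further than $a$ from it. The excess over $a$ has a limited audience, which must be shared among the nodes to be moved. This suggests defining
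$$\Psi_t(s,m)=\min_{a\ge0}\Big\{a+\frac1m\,\rho_t\big((|s-\bar s\mathbf 1|-a)^+\big)\Big\},\qquad \Gamma(s)=\sup_{t,U}\ |U|\,\Psi_t(s,|U|)^2, \tag{4}$$
where the supremum is over all scales $t$ and all chambers $U$ at scale $t$.

**Theorem 1 (gFJ: maximum polarization).** *For every irreducible $W$ and every nonconstant $s$,*
$$B^*(s)\asymp\Gamma(s),\qquad c\,\Gamma(s)\le P_1^*(s)\le C\,\Gamma(s)\log n .$$
*If $s\in[-1,1]^n$, the factor $\log n$ can be replaced by $\log(8n/\Gamma(s))$.*

The proof is in Appendices B and C. For the upper bound, we show that any wide gap in an outcome contains a threshold that cuts out a chamber. For the lower bound, we let the extreme nodes push their opinion while moderate nodes resist, first only inside the chamber and then everywhere. The two outcomes cannot both be close to consensus. This argument does not need to know where the extreme nodes are, which is why only the *size* of the chamber enters (4).

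The logarithm cannot be removed from this formula. Take $w_{ij}=1/n$ and $s_i=i^{-1/2}$, so that $P_1(s)\asymp\log n$. Lemmas 3 and 4 give $t\le8$ for every chamber and $\rho_t(f)\le9\|f\|_1$ at those scales. Choosing $a=\bar s+m^{-1/2}$ in (4) shows that $\Gamma(s)\le C$.

The logarithm is harmless when we ask whether the whole population can be split.

**Corollary 1 (Community cleavage).** *Consider a sequence of irreducible networks of growing size, with prejudices in $[-1,1]^n$. Then $P_1^*(s)=\Omega(n)$ if and only if there are scales $t=t_n$ at which a chamber of size $\Omega(n)$ exists and $\rho_t(|s-\bar s\mathbf 1|)=\Omega(n)$.*

*Proof.* By Theorem 1, $P_1^*=\Omega(n)$ if and only if $\Gamma=\Omega(n)$. Let $\rho=\rho_t(|s-\bar s\mathbf 1|)$. Subadditivity gives $\rho_t((|s-\bar s\mathbf 1|-a)^+)\ge\rho-na$. Hence $\rho/n\le\Psi_t(s,m)\le\min\{2,\rho/m\}$, and the claim follows. ∎

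### B. The role of extremists

Suppose that a set $T$ of extremists has prejudice $1$ and everybody else has prejudice $0$.

**Corollary 2 (gFJ: polarization by extremists).** *If $1\le|T|\le n/2$, then*
$$B^*(\mathbf 1_T)\asymp\Gamma(\mathbf 1_T)\asymp\sup_{t,U}\frac{\min\{|U|,\rho_t(T)\}^2}{|U|}. \tag{5}$$
*In particular, $P_1^*(\mathbf 1_T)=\Omega(n)$ if and only if, at some scale, there is a chamber of size $\Omega(n)$ and $\rho_t(T)=\Omega(n)$.*

*Proof.* Let $m\le n/2$. Taking $a=1$ and $a=|T|/n\le\rho_t(T)/(2m)$ in (4) gives $\Psi_t\le\frac32\min\{1,\rho_t(T)/m\}$. Since $|s_i-\bar s|\ge\frac12$ on $T$, we also have $\Psi_t\ge\frac12\min\{1,\rho_t(T)/m\}$. Now apply Theorem 1. ∎

When $|T|=o(n)$, the population starts from near-consensus. Corollary 2 then says exactly when it stays there under every profile. This is a two-sided counterpart of the condition in [6], with the difference that neutral nodes may also be stubborn.

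## IV. gFJ amplifies dispersion according to the reach of single nodes

We now let the prejudices vary as well. Define the *amplification* of the network and a structural parameter by
$$\mathcal A(W)=\sup_{s\text{ nonconstant}}\frac{P_1^*(s)}{P_1(s)},\qquad \mathcal Q(W)=\sup_{t,U}\ \min\Big\{|U|,\ \max_j\rho_t(j)\Big\},$$
where $U$ again ranges over the chambers at scale $t$.

**Theorem 2 (gFJ: amplification).** *For every irreducible $W$:*

*(i) $c\sqrt{\mathcal Q(W)}\le\mathcal A(W)\le C\,\mathcal Q(W)$. Hence a family of networks has bounded amplification if and only if $\mathcal Q$ is bounded on it.*

*(ii) $c\min_j\rho_\tau(j)\le\mathcal A(W)\le C\max_j\rho_\tau(j)$.*

When all nodes have comparable reach, part (ii) says that the amplification has the order of the number of people whom one person reaches within a relaxation time. This applies to *vertex-transitive* networks, those for which $W$ is invariant under a transitive group of permutations. They may be directed.

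**Corollary 3 (gFJ on vertex-transitive networks).** *Let $W$ be irreducible and vertex-transitive, and let $\kappa=\operatorname{tr}R_\tau$. Then $\mathcal A(W)\asymp n/\kappa$. If $s\in[-1,1]^n$ has $k$ nonzero entries, then $P_1^*(s)\le Cnk/\kappa$. Conversely, some set $T$ with $|T|\le33\kappa$ has $P_1^*(\mathbf 1_T)\ge cn$.*

Thus order $\kappa$ extremists are necessary and sufficient to split such a network. Both results are proved in Appendix D.

## V. Polarizing susceptibilities can be found up to a polylogarithmic factor

Theorem 1 separates the search for a polarizing profile into a linear program and a graph-partitioning problem. We show that a partitioning problem is unavoidable, using the following hypothesis.

*Small-Set Expansion Hypothesis* [17]. For every $\eta>0$ there is $\delta\in(0,\frac12]$ for which the following problem is NP-hard. Given the normalized adjacency matrix $A$ of a regular undirected graph on $N$ vertices, distinguish between two cases:

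- (Yes) Some set $S$ of size $\delta N$ has $\sum_{i\in S,j\notin S}A_{ij}\le\eta|S|$.
- (No) Every set $S$ of size $\delta N$ has $\sum_{i,j\in S}A_{ij}\le\eta|S|$.

**Theorem 3 (gFJ: finding polarizing profiles).**

*(i) Given rational $s$ and irreducible rational $W$, a polynomial-time algorithm finds a profile whose outcome has $P_1(z)\ge cP_1^*(s)/\log^5n$. The same ratio is achievable when, given $k\le n/2$, one chooses both the profile and a prejudice $\mathbf 1_T$ with $|T|\le k$.*

*(ii) Under the Small-Set Expansion Hypothesis, it is NP-hard to approximate $P_1^*(s)$ or $B^*(s)$ within any constant factor. This holds even for undirected weighted social graphs with a single extremist.*

The proof is in Appendix E.

## VI. Evaluation on standard networks

Let $W$ be symmetric and vertex-transitive, and let $0<\mu_2\le\dots\le\mu_n$ be the nonzero eigenvalues of $I-W$. Then
$$\kappa=1+\sum_{k\ge2}\frac{\mu_2}{\mu_2+\mu_k}\asymp\mu_2\sum_{k\ge2}\frac1{\mu_k},$$
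which is Kemeny's constant divided by the relaxation time. Standard estimates of these two quantities [19] give the following orders.

| Network | Extremists needed to split it | Amplification |
|---|---|---|
| Ring | $1$ | $n$ |
| Two-dimensional torus | $\log n$ | $n/\log n$ |
| Torus of fixed dimension $d\ge3$ | $n^{1-2/d}$ | $n^{2/d}$ |
| Hypercube | $n/\log n$ | $\log n$ |
| Vertex-transitive expander | $n$ | $1$ |

On tori with $d\ge3$, the threshold matches the sufficient condition for near-consensus in [6], [7].

Social graphs are usually far from regular. The next result shows that good expansion does not protect them against their hubs.

**Corollary 4 (gFJ on sparse expanders).** *Let $W$ be the simple random walk on a connected undirected graph with degrees $d_j$, average degree $\bar d$ and spectral gap $\gamma$. Up to constants depending only on $\bar d$ and $\gamma$, $P_1^*(\mathbf 1_T)$ equals $\sum_{j\in T}d_j$ whenever $1\le|T|\le n/2$, and $\mathcal A(W)$ equals $\max_jd_j$.*

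*Proof.* Here $L$ is the graph Laplacian divided by $\bar d$. Thus $x^\top Lx\ge(\gamma/\bar d)\sum_id_i(x_i-\hat x)^2$, where $\hat x$ is the degree-weighted mean, and so $\tau\le\bar d/\gamma$. Lemmas 3(c), 4(b) and 7 at $t=9\tau$ give both upper bounds.

For the lower bounds take $t=1/6$. At least half of the nodes have $d_j\le2\bar d$, and hence $R_t(j,j)\ge3/4$. So there are chambers of every size up to $n/2$. Since $L$ is symmetric, Lemma 3(d) gives
$$\rho_t(T)=\min\{x^\top(I+tL)x:\ x=1\text{ on }T\}.$$
Using $n\hat x^2\le2\|x\|^2+2\sum_i(x_i-\hat x)^2$, this quadratic form is at least $c(\bar d,\gamma)\sum_id_ix_i^2$. Apply (5) with a chamber of size $\min\{\lfloor n/2\rfloor,\sum_Td_j\}$. For $\mathcal A$, let $T$ be a node of maximum degree. ∎

## VII. Conclusions

On strongly connected networks, the largest polarization that gFJ can produce is governed by echo chambers and audiences at a common time scale. This yields an exact criterion for community cleavage, a criterion for bounded amplification, and an approximation algorithm. All of these concern the worst case over unconstrained susceptibilities. It remains open to obtain a similar formula when susceptibilities are confined to a narrow interval, and to close the gap between the two parts of Theorem 3.

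## Appendix

We write $R_{ij}$ for $R_t(i,j)$ when the scale is clear, and $\|\cdot\|$ for the Euclidean norm.

### A. Preliminaries

Let $\Delta\ne0$ be a nonnegative diagonal matrix. Then $M=tL+\Delta$ is a nonsingular M-matrix. In particular, its off-diagonal entries are nonpositive, and $0\le(M_{DD})^{-1}\le(M^{-1})_{DD}$ entrywise for every set $D$.

The sign pattern of $L$ implies that, for $u=(x-a)^+$,
$$(Lu)_i\le(Lx)_i\ \text{ if }x_i>a,\qquad (Lu)_i\le0\ \text{ otherwise}. \tag{6}$$
If $g$ is $x$ clipped to $[\alpha,\beta]$, the symmetry of leakage gives
$$\int_\alpha^\beta\ell_t(\{x>a\})\,da=\sum_{i,j}R_{ij}(g_j-g_i)^+=\sum_{i,j}R_{ij}(g_i-g_j)^+. \tag{7}$$

**Lemma 2 (Obstacle problem).** *Let $f\ge0$, and call $v$ feasible if $v\ge f$ and $Mv\ge0$.*

*(a) A feasible $v$ of least sum has $(Mv)_i=0$ whenever $v_i>f_i$.*

*(b) If $(Mw)_i\le0$ whenever $w_i>f_i$, then $w\le v$ for every feasible $v$.*

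*Proof.* Large constant vectors are feasible, so a minimizer exists. If (a) failed at $i$, we could decrease $v_i$ and stay feasible.

For (b), let $D=\{w>v\}$. On $D$ we have $M(w-v)\le0$, and off $D$ we have $w-v\le0$. Hence $M_{DD}(w-v)_D\le0$. This gives $(w-v)_D\le0$, so $D$ is empty. ∎

**Lemma 3 (Audiences).**

*(a) $\rho_t$ is monotone, subadditive and positively homogeneous. Also $\rho_t(\mathbf 1)=n$ and $\|f\|_1\le\rho_t(f)\le\|f\|_1+t\|(Lf)^+\|_1$.*

*(b) If $t'\le t$, then $\rho_{t'}\le\rho_t\le(t/t')\rho_{t'}$. The same inequalities hold for $\Psi_t$.*

*(c) $\rho_t(j)=1/R_{jj}\le1+tL_{jj}$ and $R_{ij}\le R_{jj}$. Moreover $\rho_t(j)\to n$ as $t\to\infty$.*

*(d) Let $D=\mathcal V\setminus T$, and let $G$ be $((I+tL)_{DD})^{-1}$ extended by zeros. The minimizer in (3) for $\mathbf 1_T$ is $\mathbf 1-G\mathbf 1$, so $\rho_t(T)=n-\mathbf 1^\top G\mathbf 1$.*

*Proof.* Take $M=I+tL$.

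(a) Only the last bound needs proof. The vector $f+tR_t(Lf)^-$ is feasible, and $\|(Lf)^-\|_1=\|(Lf)^+\|_1$ because $Lf$ sums to zero.

(b) A vector feasible at $t$ is feasible at $t'$. If $v$ is feasible at $t'$, then $v+(t/t'-1)R_tv$ is feasible at $t$.

(c) The vector $R_t\mathbf 1_{\{j\}}/R_{jj}$ is feasible and satisfies the hypothesis of Lemma 2(b). So it is the least feasible vector, and in particular it is at most $\mathbf 1$. Its sum is $1/R_{jj}$. Finally, $R_{jj}\ge1/M_{jj}$ and $R_t\to\mathbf 1\mathbf 1^\top/n$.

(d) The vector $v=\mathbf 1-G\mathbf 1$ lies in $[0,1]^n$, equals $1$ on $T$, and has $Mv=0$ off $T$. On $T$ it attains its maximum, so $Mv\ge0$ there. Apply Lemma 2(b). ∎

The equations in (d) are those for the probability that the stopped walk visits $T$. Hence $\rho_t(T)$ is also monotone and submodular in $T$.

**Lemma 4 (Scales of chambers).**

*(a) If $t\le1/(3n)$, every set with $1\le|U|\le n/2$ is a chamber.*

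*(b) If $t>8\tau$, there is no chamber.*

*(c) At $t=\tau/128$ there is a chamber with $\ell_t(U)\le|U|/8$.*

*Proof.* (a) Since $L_{jj}\le n$, Lemma 3(c) gives $R_{jj}\ge3/4$.

(b) For a chamber of size $m$, put $\chi=\mathbf 1_U-\frac mn\mathbf 1$. Then $\langle\chi,R_t\chi\rangle\ge\frac34m-\frac{m^2}n\ge\frac m4$ and $\|\chi\|^2\le m$. Since $R_t\chi\perp\mathbf 1$,
$$\|R_t\chi\|\le\tau\|LR_t\chi\|=\frac\tau t\|\chi-R_t\chi\|\le\frac{2\tau}t\|\chi\|.$$
Hence $t\le8\tau$.

(c) Take a unit vector $x\perp\mathbf 1$ with $\|Lx\|=1/\tau$. Then $\langle x,x-R_tx\rangle=t\langle x,R_tLx\rangle\le1/128$. Cheeger's inequality [15] states that a symmetric stochastic matrix with spectral gap $\gamma$ has a nonempty set $U$, with $|U|\le n/2$, of cut weight at most $\sqrt{2\gamma}\,|U|$. Apply it to $(R_t+R_t^\top)/2$. ∎

### B. Proof of the upper bounds in Theorem 1

The next lemma resembles Doob's upcrossing inequality. Its right-hand side does not depend on the profile.

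**Lemma 5 (Crossing inequality).** *Let $z$ be an outcome of $s$, and let $g$ be $z$ clipped to $[\alpha,\beta]$. For every $t>0$,*
$$\sum_{i,j}R_{ij}\big((g_j-g_i)^+\big)^2\le2\int_\alpha^\beta\rho_t\big((s-a)^+\big)\,da. \tag{8}$$

*Proof.* Fix $a$. Put $u=(z-a)^+$, $f=(s-a)^+$ and $w=u-R_tu$, so that $(I+tL)w=tLu$.

If $w_i>f_i$, then $u_i>f_i$, so $z_i>a$ and $z_i>s_i$. Lemma 1 and (6) give $(Lu)_i\le(Lz)_i\le0$. By Lemma 2(b), $w$ lies below the minimizer in (3), so $\|w^+\|_1\le\rho_t(f)$.

The entries of $w$ sum to zero, so $\|w^-\|_1\le\rho_t(f)$ as well. Where $z_i\le a$ we have $w_i=-(R_tu)_i$. Therefore
$$\sum_{i:\,z_i\le a}\ \sum_jR_{ij}(z_j-a)^+\le\rho_t(f).$$
Integrate over $a\in[\alpha,\beta]$. A pair with $g_j>g_i$ contributes at least $R_{ij}\int_{g_i}^{g_j}(g_j-a)\,da=\frac12R_{ij}(g_j-g_i)^2$. ∎

Now assume $\bar s=0$, write $\Gamma=\Gamma(s)$, and order an outcome as $z_{(1)}\ge\dots\ge z_{(n)}$. Let $N=\lfloor n/2\rfloor$. For $1\le m\le N$ put $m'=\min\{2m,N+1\}$. We claim that
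$$z_{(m)}-z_{(m')}\le260\sqrt{\Gamma/m}. \tag{9}$$

Suppose not, and put $\psi=(z_{(m)}-z_{(m')})/130>2\sqrt{\Gamma/m}$. If a chamber $U$ with $m\le|U|\le2m$ exists at scale $t$, then
$$\Psi_t(s,m)\le2\Psi_t(s,|U|)\le2\sqrt{\Gamma/m}<\psi. \tag{10}$$
By Lemma 4(a), this happens for small $t$. For large $t$ every reach exceeds $m$, so $\Psi_t(s,m)\ge\|s\|_\infty\ge65\psi$. By Lemma 3(b), $\Psi_t$ is continuous in $t$. We can therefore fix $t$ with $\Psi_t(s,m)=\psi$, and then
$$\rho_t\big((|s|-\psi)^+\big)\le m\psi .$$

The interval $[z_{(m')},z_{(m)}]$ has length $130\psi$. It thus contains an interval $[\alpha,\beta]$ of length $64\psi$ that lies either above $\psi$ or below $-\psi$. Let $g$ be $z$ clipped to it.

In the first case, (8) gives $\sum R_{ij}((g_j-g_i)^+)^2\le128m\psi^2$. Every nonzero term has $z_j>\alpha$, and there are at most $2m$ such nodes $j$. The columns of $R_t$ sum to one, so (7) and Cauchy–Schwarz give
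$$\int_\alpha^\beta\ell_t(\{z>a\})\,da\le\sqrt{2m\cdot128m\psi^2}=16m\psi .$$
In the second case, apply (8) to $-z$ and $-s$. It bounds $\sum R_{ij}((g_i-g_j)^+)^2$ by the same quantity. Nonzero terms now have $z_i>\alpha$, and the same estimate follows from the row sums.

In both cases some $a\in[\alpha,\beta)$ has $\ell_t(\{z>a\})\le m/4$. The set $\{z>a\}$ has at least $m$ and at most $m'-1$ elements, so it is a chamber. Then (10) contradicts the choice of $t$. This proves (9).

Let $\mu=z_{(N+1)}$. Summing (9) over $m,2m,4m,\dots$ gives $z_{(m)}-\mu\le900\sqrt{\Gamma/m}$. The same argument for $-z$ gives $\mu-z_{(n+1-m)}\le900\sqrt{\Gamma/m}$. Hence $\sum_{i\in A}|z_i-\mu|\le C\sqrt{\Gamma|A|}$ for every set $A$. In particular $|\bar z-\mu|\le C\sqrt{\Gamma/n}$.

The maximum defining $B$ can be restricted to $|A|\le n/2$, so $B(z)\le C\Gamma$. Also
$$P_1(z)\le\sum_i(z_i-\mu)^2\le C\sum_{m\le N}\Gamma/m\le C\Gamma\log n.$$
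If the original prejudices lie in $[-1,1]$, each squared deviation is at most $4$, and $\Gamma\le2n$. In that case $P_1(z)\le C\sum_{m\le N}\min\{1,\Gamma/m\}\le C\Gamma\log(8n/\Gamma)$. ∎

### C. Proof of the lower bounds in Theorem 1

Since $B\le P_1$, both lower bounds follow from the next lemma.

**Lemma 6 (Construction).** *Given a chamber $U$ of size $m$ at scale $t$, two linear programs and two linear systems yield an outcome $z$ of $s$ with $B(z)\ge m\,\Psi_t(s,m)^2/129^2$.*

*Proof. Step 1: two outcomes.* Let $\theta$ be the $(\lfloor m/12\rfloor+1)$-th largest prejudice, and translate so that $\theta=0$. Put $F=\{s>0\}$, so that $|F|\le m/12$, and put $U_0=U\setminus F$. Write $I_A=\operatorname{diag}(\mathbf 1_A)$.

Let $x$ have least sum subject to $x\ge s^+$ and $b:=(tL+I_{U_0})x\ge0$. By Lemma 2(a), $b_i>0$ implies $x_i=s_i^+$. If $x_i=0$, then $b_i\le0$ because $x\ge0$. Hence $b_i>0$ implies $i\in F$ and $x_i=s_i$.

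Define $y$ by $(tL+I_{\mathcal V\setminus F})y=b$. Then $0\le y\le x$, because $(tL+I_{\mathcal V\setminus F})(x-y)\ge0$.

Outside $F$, both $Lx$ and $Ly$ are nonpositive, and $s\le0\le y\le x$. On $F$ we have $tLx=tLy=b\ge0$, and $y_i\le x_i=s_i$ wherever $b_i>0$. By Lemma 1, each of $x,y$ is an outcome or is constant.

Carry out the same construction for $-s$ and change signs. Together with $s$ itself, which is the outcome for $\Lambda=0$, this gives five candidates. Let $mh^2$ be their largest value of $B$. We must show that $\Psi_t(s,m)\le129h$.

*Step 2: the mean of $x$ is small.* We have $(I+tL)x=b+x-I_{U_0}x$ and $(I+tL)y=b+I_Fy$. Subtracting and applying $R_t$ gives
$$R_t(I_{U_0}x+I_Fy)=R_tx-x+y .$$
Take the inner product with $\chi=\mathbf 1_U-\frac mn\mathbf 1$. By (2), the right-hand side is at most $3mh$.

The vector $\phi=R_t^\top\chi$ has entries in $[-\frac12,1]$. Since $U$ is a chamber, $\sum_U\phi_i\ge m/4$, and so $\sum_{U_0}\phi_i\ge m/6$. By (2), $\sum_U|x_i-\bar x|\le\sqrt2\,mh$. Using $\bar x\ge0$ and $0\le y\le x$, we obtain
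$$\sum_{U_0}\phi_ix_i\ge\frac{m\bar x}6-\sqrt2\,mh,\qquad \sum_F\phi_iy_i\ge-\frac12\sum_Fx_i\ge-\frac{m\bar x}{24}-\frac{mh}{2\sqrt{12}} .$$
Therefore $m\bar x/8\le5mh$, that is, $\bar x\le40h$. The columns of $L$ sum to zero, so
$$\sum_ib_i=\sum_{U_0}x_i\le\sum_Ux_i\le m\bar x+mh\le41mh .$$

*Step 3: the audience is small.* Let $u=(x-\bar x-h)^+$, so that $u\ge(s-41h)^+$. If $u$ has $k$ nonzero entries, (2) gives $\|u\|_1\le h\sqrt{mk}-hk\le mh/4$. By (6), $tLu\le b$. Lemma 3(a) now gives
$$\rho_t\big((s-41h)^+\big)\le\rho_t(u)\le42mh .$$

Undo the translation. More than $m/12$ prejudices are at least $\theta$, so (2) gives $\theta-\bar s\le\sqrt{12}\,h\le4h$. Hence $\rho_t((s-\bar s-45h)^+)\le42mh$. The same bound holds for $-s$. Taking $a=45h$ in (4) gives $\Psi_t(s,m)\le45h+84h=129h$. ∎

### D. Proofs of Theorem 2 and Corollary 3

Let $e(t)$ be the size of the largest chamber at scale $t$, or $0$ if there is none.

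**Lemma 7.** *Every outcome satisfies $P_1(z)\le C\sum_j(\rho_t(j)+e(t))\,s_j^2$, for every $t>0$.*

*Proof.* Since $P_1(z)\le2P_1(z^+)+2P_1(z^-)$, by symmetry it suffices to treat $g=z^+$. Put $E=\sum_j\rho_t(j)s_j^2$. Inequality (8) on $[0,\infty)$ and subadditivity give
$$\sum_{i,j}R_{ij}((g_j-g_i)^+)^2\le E.$$

Let $\mu$ be a median of $g$, and let $f=(g-\mu)^+$. Let $\tilde f$ be $f$ capped at its $(e(t)+1)$-th largest entry. Every nonempty set $\{\tilde f>a\}$ with $a\ge0$ has more than $e(t)$ and at most $n/2$ elements, so it is not a chamber. Applying (7) to $\tilde f^2$ gives
$$\tfrac14\|\tilde f\|^2\le\sum_{i,j}R_{ij}(\tilde f_j^2-\tilde f_i^2)^+\le2\sum_{i,j}R_{ij}\tilde f_j\,(g_j-g_i)^+\le2\|\tilde f\|\sqrt E .$$
The cap changes at most $e(t)$ entries, each at most $\|s\|$. Thus $\|f\|^2\le64E+e(t)\|s\|^2$.

The same bound holds for $(\mu-g)^+$, using the other sum in (7). Finally, $P_1(g)\le\|g-\mu\mathbf 1\|^2$. ∎

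**Lemma 8 (Choosing extremists).** *If every node of a nonempty set $F$ has reach at least $r$ at scale $t$, then some $T\subseteq F$ has $|T|\le\lceil|F|/(2r)\rceil$ and $\rho_t(T)\ge|F|/4$.*

*Proof.* Start with $T=\emptyset$. Let $p_j,q_j\in[0,1]$ be the row and column sums of the matrix $G$ in Lemma 3(d). Then $\sum_j(1-p_j)=\sum_j(1-q_j)=\rho_t(T)$.

While $\rho_t(T)<|F|/4$, some $j\in F$ has $(1-p_j)+(1-q_j)<\frac12$. Then $j\notin T$ and $p_jq_j\ge\frac12$. By the Schur complement formula, adding $j$ to $T$ increases the audience by $p_jq_j/G_{jj}\ge1/(2R_{jj})\ge r/2$. ∎

*Upper bounds in Theorem 2.* After centering $s$, Lemma 7 gives $\mathcal A\le C(\max_j\rho_t(j)+e(t))$ for every $t$.

For (ii), take $t=9\tau$ and use Lemmas 3(b) and 4(b).

For (i), note that $\mathcal Q\ge1$ and that $\max_j\rho_t(j)$ moves continuously from $1$ to $n$. If $2\mathcal Q<n$, choose $t$ at which it equals $2\mathcal Q$; then $e(t)\le\mathcal Q$. If $2\mathcal Q\ge n$, any $t$ works.

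*Lower bound in (ii).* Take $t=\tau/128$ and a chamber $U$ from Lemma 4(c). Let $r=\min_j\rho_t(j)$, which is at least $\min_j\rho_\tau(j)/128$. By Lemma 3(c),
$$\frac{|U|}r\ge\sum_{j\in U}R_{jj}\ge\frac1{|U|}\sum_{i,j\in U}R_{ij}\ge\frac34 .$$
Lemma 8 therefore gives $T\subseteq U$ with $|T|\le2|U|/r$ and $\rho_t(T)\ge|U|/4$. By (5), $P_1^*(\mathbf 1_T)\ge c|U|$, while $P_1(\mathbf 1_T)\le|T|$. Hence $\mathcal A\ge cr$.

*Lower bound in (i).* Since $\mathcal A\ge1$, we may assume $\mathcal Q\ge8$. Choose $t$, a chamber $U$ and a node $o$ such that $|U|$ and $\rho_t(o)$ are both at least $\mathcal Q/2$. Let $k=\lfloor\sqrt{\mathcal Q/8}\rfloor\ge1$.

Suppose first that fewer than $k$ nodes of $U$ have reach below $k$. Lemma 8, applied to the other nodes of $U$, gives $T$ with $|T|\le|U|/k$ and $\rho_t(T)\ge|U|/8$. As above, $\mathcal A\ge ck$.

Otherwise, let $K$ be a set of $k$ nodes of reach below $k$. Then $o\notin K$ and $\rho_t(K)\le k^2\le\mathcal Q/8$. Take $s=\mathbf 1_{\{o\}}$, make $K\cup\{o\}$ stubborn and all other nodes naive, and put $w=\mathbf 1-z$.

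Let $G$ be the matrix of Lemma 3(d) for $T=\{o\}$, with column sums $q_j$. The vector $w-Gw$ vanishes at $o$ and is at most $1$ on $K$. At every other node, $(I+tL)(w-Gw)=tLw=0$. Lemma 2(b) with $f=\mathbf 1_K$ gives
$$\sum_j(1-q_j)w_j=\sum_i(w-Gw)_i\le\rho_t(K)\le\mathcal Q/8 .$$
The weights $1-q_j$ lie in $[0,1]$ and sum to $\rho_t(o)\ge\mathcal Q/2$. Nodes with $w_j\ge\frac12$ carry weight at most $\mathcal Q/4$. So at least $\mathcal Q/4\ge k$ nodes have $z_j>\frac12$. Since $z=0$ on $K$, we get $P_1(z)\ge k/8$, whereas $P_1(s)\le1$. ∎

*Proof of Corollary 3.* Every node has reach $\rho_\tau(j)=n/\kappa$, so Theorem 2(ii) gives $\mathcal A\asymp n/\kappa$. The second claim follows because $P_1(s)\le k$.

For the converse, take $t=\tau/128$ and $U$ from Lemma 4(c), and put $J=\lfloor n/(2|U|)\rfloor$. A random image of $U$ under the group has, on average, at least half of its nodes outside any given set of size at most $n/2$. We can thus choose $J$ images successively so that their union $U'$ satisfies
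$$n/8\le J|U|/2\le|U'|\le n/2.$$
Its leakage is at most $J|U|/8\le|U'|/4$, so $U'$ is a chamber. Apply Lemma 8 to $U'$ with $r=n/(128\kappa)$. It gives $|T|\le\lceil32\kappa\rceil\le33\kappa$ and $\rho_t(T)\ge|U'|/4$. Now use (5). ∎

### E. Proof of Theorem 3

**Lemma 9 (Sharpening a chamber).** *If a chamber of size $m$ exists at scale $t$, and $t'\le t$, then some $U'$ with $\frac38m\le|U'|\le\min\{\frac{13}8m,\frac n2\}$ has $\ell_{t'}(U')\le10m\sqrt{t'/t}$.*

*Proof.* Let $U$ be the chamber and $u=R_t\mathbf 1_U$. Both $\sum_U(1-u_i)$ and $\sum_{\mathcal V\setminus U}u_i$ are at most $m/4$. So, for $a\in[\frac25,\frac35]$, the set $\{u>a\}$ has between $\frac38m$ and $\frac{13}8m$ elements. Its complement has at least $\frac38m$ elements.

Since $\|u\|^2\le m$ and $\|\mathbf 1_U-u\|^2\le m$,
$$\tfrac12\sum_{i,j}R_{t'}(i,j)(u_i-u_j)^2=\langle u,u-R_{t'}u\rangle=\frac{t'}t\langle u,R_{t'}(\mathbf 1_U-u)\rangle\le\frac{t'}t\,m .$$
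By (7) and Cauchy–Schwarz, $\int_{2/5}^{3/5}\ell_{t'}(\{u>a\})\,da\le2m\sqrt{t'/t}$. Choose $a$ for which the integrand is at most its average. Let $U'$ be the smaller of $\{u>a\}$ and its complement. ∎

*Part (i).* Räcke [16] gives a polynomial-time $O(\log n)$-approximation for minimum bisection in weighted undirected graphs. It also approximates the least cut among sets of any prescribed size $m\le n/2$: add a separate, very heavy clique on $n-2m$ new vertices.

Let $t_0$ be the largest power of two not exceeding $1/(3n)$. The algorithm tries every power of two $t'$ from $t_0$ to $\max\{t_0,8\tau\}$, and every size $m'\le n/2$. For each pair, it finds an approximately least cut of size $m'$ for the weights $(R_{t'}+R_{t'}^\top)/2$. Whenever this set is a chamber, it runs Lemma 6. It returns the outcome with the largest $P_1$, and reads the profile from (1). The running time is polynomial, because $\log\tau$ is bounded by a polynomial in the input length.

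Let $(t,U)$ attain at least half of $\Gamma(s)$, and let $m=|U|$. By Lemma 4(b), $t\le8\tau$. Take a power of two $t'\asymp t/\log^2n$, with a sufficiently small constant. By Lemma 9, the cut found at scale $t'$ for some size $m'\asymp m$ is a chamber. If $t'<t_0$, use $t_0$ instead, where every set of that size is a chamber.

By Lemma 3(b), $\Psi_{t'}(s,m')\ge c\,\Psi_t(s,m)/\log^2n$. Lemma 6 then gives $P_1(z)\ge c\,\Gamma(s)/\log^4n$, and Theorem 1 gives the stated ratio.

To choose $T$ as well, maximize $\rho_{t'}(T)$ greedily at each scale. This function is monotone and submodular, so greedy selection attains a fraction $1-1/e$ of its maximum [18]. By the bounds on $\Psi_t$ in the proof of Corollary 2, only a further constant factor is lost.

*Part (ii).* Take an instance $A$ with parameters $\eta<1$ and $\delta$, and put $k=\delta N$. We may assume that $k$ is large, since instances of bounded size can be solved directly.

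Join distinct vertices with weight $A_{ij}+\eta/N$. Add a hub $o$, joined to each vertex with weight $16\eta\delta$. Let $W$ be the row normalization of this graph, and let $s=\mathbf 1_{\{o\}}$. The graph Laplacian $\hat L$ is a positive multiple of $L$. Write $\mathcal D(x)=x^\top\hat Lx$. Below, norms and medians refer to the $N$ original vertices.

In the Yes case, make $S\cup\{o\}$ stubborn and all other nodes naive. The outcome minimizes $\mathcal D$ given its values on $S\cup\{o\}$. Comparing it with $\mathbf 1-\mathbf 1_S$, and cancelling the edges between $o$ and $S$, gives
$$16\eta\delta\sum_{i\notin S}(1-z_i)^2\le2\eta k .$$
The sum is therefore at most $N/8$, so the mean of $z$ outside $S$ is at least $\frac12$. Since $z=0$ on $S$, we get $P_1(z)\ge B(z)\ge k/8$.

In the No case, consider any outcome $z$. Its entries lie in $[0,1]$. By Lemma 1, $(\hat Lz)_i\le0$ for $i\ne o$; if $z_i=0$, this holds because $z_i$ is a minimum. Also $(\hat Lz)_o\le16\eta k$. Let $\varphi$ be nondecreasing and $1$-Lipschitz, with range of length at most $\omega$ on $[0,1]$. Then
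$$\mathcal D(\varphi(z))\le\langle\varphi(z)-\varphi(0)\mathbf 1,\hat Lz\rangle\le16\eta k\omega . \tag{11}$$

Let $\mu$ be a median of $z$ and $h=\eta^{1/3}$. Write $z-\mu\mathbf 1=g+r$, where $g$ is $z-\mu\mathbf 1$ clipped to $[-h,h]$. The vector $g$ has median zero, so the uniform weights $\eta/N$ give $\|g\|^2\le2\mathcal D(g)/\eta$. By (11), $\|g\|^2\le64hk$.

Hence $r$ is supported on at most $64k/h$ original vertices. Split them into at most $C/h$ blocks of size at most $k/2$. Any two blocks lie in a common set of size $k$, and $|r_i|\le1$, so $\langle r,Ar\rangle\le C\eta k/h^2$. Using (11) again,
$$\|r\|^2\le\mathcal D(r)+\langle r,Ar\rangle\le C\eta^{1/3}k .$$
Therefore $B(z)\le P_1(z)\le1+C\eta^{1/3}k$. The ratio between the Yes and No cases exceeds any given constant when $\eta$ is small enough. ∎
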